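# A Short Proof of the BMTA Error Bound via the Projected Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we consider the reconstruction error bound of Chae, Saleem, Bac, Mallikarjun Sharada and Mitra for Basis and Manifold prior Tensor Approximation (BMTA). Their proof assumes that every iterate stays near the ground truth. Their theorem omits this hypothesis and is false as printed. With the hypothesis restored, we derive the full bound from one telescoping inequality, with an absolute constant and no condition on the step size or the sampling. We then replace the hypothesis by conditions on the initial factors, the step size and the model mismatch. The resulting proof follows a single quantity, the residual projected onto the tangent space, and removes the additive initialization term from the bound. Counterexamples show that none of the three conditions can be deleted.

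## I. Introduction

Tensors that evolve along a physical trajectory, such as Hessians along a reaction path, are often observed through only a few lateral slices. BMTA [1] forms two estimates of such a tensor, one from a known basis and one by interpolation. It then fits a Tucker model to both by cyclic gradient descent. The main result of [1], its Theorem 1, bounds the error by a geometrically decaying term plus a term proportional to the initialization radius and the model mismatch.

The argument in [1], the only one we know, estimates the error of each factor separately after an optimal alignment. Distances of this type were used by Tong et al. [2] for a preconditioned method that commutes with invertible changes of the factors. Plain gradient descent lacks that property. Moreover, Lemma 1 of [1] assumes that all iterates remain close to the truth, and this is never derived from the initialization. The printed theorem is in fact false, so any proof must amend its hypotheses. Our contributions are as follows.

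- **The bound under the hypothesis of the original proof.** We prove it in a few lines, with no gradient computation, optimal alignment or sketching estimate.
- **A guarantee from the initialization.** We prove a sharper bound that assumes nothing about later iterates. One calculation treats all three blocks.
- **Counterexamples.** We show that each condition in the second guarantee excludes an actual failure of the printed theorem.

The ideas behind the second guarantee are established ones. Contracting only the part of the residual seen by the Jacobian is the mechanism of Gauss–Newton analyses with constant rank derivatives; see [3]. The closest viewpoint for low-rank tensors is the moving subspace correction of Oseledets, Rakhuba and Uschmajew [4], and gradient descent with constant rank and zero residual is treated in [5]. We use the tangent space parametrization of Koch and Lubich [6], the cyclic descent estimate of Beck and Tetruashvili [7], and the usual path length argument for keeping iterates in a ball; see [8]. Everything needed from these works is proved below.

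## II. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf T_{(k)}$ for the mode-$k$ unfolding of a tensor $\mathcal T$. Unfolding a Tucker product gives, for each $k$,

$$\|(\mathbf A_1,\mathbf A_2,\mathbf A_3)\cdot\mathcal T\|_F\le \min\big\{\|\mathbf A_k\|\,\|\mathcal T\|_F,\ \|\mathbf A_k\|_F\|\mathbf T_{(k)}\|\big\}\prod_{j\ne k}\|\mathbf A_j\|.\tag{1}$$

A factor triple $\hat{\mathbf F}=(\hat{\mathbf X}_1,\hat{\mathbf X}_2,\hat{\mathcal G})$ represents the tensor $\Phi(\hat{\mathbf F})=(\hat{\mathbf X}_1,\hat{\mathbf X}_2,\hat{\mathbf X}_1)\cdot\hat{\mathcal G}$.

**Definition 1 (Equivalent factors and distance [1]).** For a pair $\mathbf Q=(\mathbf Q_1,\mathbf Q_2)$ of invertible matrices, let

$$\hat{\mathbf F}\cdot\mathbf Q=\big(\hat{\mathbf X}_1\mathbf Q_1,\ \hat{\mathbf X}_2\mathbf Q_2,\ (\mathbf Q_1^{-1},\mathbf Q_2^{-1},\mathbf Q_1^{-1})\cdot\hat{\mathcal G}\big).$$

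This triple represents the same tensor as $\hat{\mathbf F}$. The quantity $\operatorname{dist}(\hat{\mathbf F},\mathbf F)$ is the infimum over $\mathbf Q$ of the Euclidean distance from $\hat{\mathbf F}\cdot\mathbf Q$ to $\mathbf F$.

## III. Problem Formulation and Optimization

### A. System model

As in [1], the ground truth $\mathcal H\in\mathbb R^{m\times n\times m}$ has symmetric lateral slices and multilinear rank $(r_1,r_2,r_1)$. Write $\mathcal H=\Phi(\mathbf F)$ with $\mathbf F=(\mathbf X_1,\mathbf X_2,\mathcal G)$, where each $\mathbf X_k$ has orthonormal columns. The three unfoldings $\mathbf G_{(k)}$ have full row rank. Let $\sigma_{\min}$ and $\gamma$ be the smallest and largest of their singular values. For $0<\epsilon_1<1$, set

$$\tau=\epsilon_1\sigma_{\min},\qquad \zeta=\max\{1,\gamma\},\qquad \mu=\min\{1,\sigma_{\min}\}.$$

From $d$ sampled slices, BMTA computes a least squares estimate $\hat{\mathcal Q}\times_2\mathbf S$ in a basis $\mathbf S\in\mathbb R^{n\times l}$, and an interpolated estimate $\mathcal C\times_2\hat{\mathbf\Lambda}_\Omega$. For weights $\alpha,\beta\ge0$ with $\alpha+\beta=1$, define

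$$\mathcal W=\alpha\,\hat{\mathcal Q}\times_2\mathbf S+\beta\,\mathcal C\times_2\hat{\mathbf\Lambda}_\Omega,\qquad e=\|\mathcal H-\mathcal W\|_F .$$

Thus $e$ equals the mismatch $\|\alpha\mathbf E_{\hat Q\mathbf S,(1)}+\beta\mathbf E_{\mathbf C\hat\Lambda_\Omega,(1)}\|_F$ of [1].

### B. Optimization

The BMTA objective is the weighted sum of the squared distances to the two estimates. Completing the square gives

$$f(\hat{\mathbf F})=\|\Phi(\hat{\mathbf F})-\mathcal W\|_F^2+\text{const}.$$

One iteration performs the following steps in order, each at the most recent factors:

$$\hat{\mathcal G}\leftarrow\hat{\mathcal G}-\eta\nabla_{\mathcal G}f,\qquad \hat{\mathbf X}_1\leftarrow\hat{\mathbf X}_1-\frac{\eta}{\omega}\nabla_{\mathbf X_1}f,\qquad \hat{\mathbf X}_2\leftarrow\hat{\mathbf X}_2-\eta\nabla_{\mathbf X_2}f.\tag{2}$$

The parameter $\omega\in\{1,2\}$ covers two readings of [1]. The exact gradient corresponds to $\omega=1$. The formula used in Appendix C of [1] differentiates only one copy of $\hat{\mathbf X}_1$. It corresponds to $\omega=2$ when the core has symmetric slices, a property that (2) preserves.

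We denote the iterates by $\hat{\mathbf F}_t$ and set $\hat{\mathcal H}_t=\Phi(\hat{\mathbf F}_t)$.

## IV. Main Theorem and Analysis

### A. Preliminaries

The bound in question is

$$\|\hat{\mathcal H}_t-\mathcal H\|_F\le\frac43(1+\tau)^3\zeta\,\rho^{t/2}\operatorname{dist}(\hat{\mathbf F}_0,\mathbf F)+C\,\frac{(1+\tau)^3\zeta}{\sqrt{1-\rho}}\,(\epsilon_1+e).\tag{3}$$

Theorem 1 of [1] asserts (3) with probability $1-\delta$, for unspecified constants $C$ and $\rho\in(0,1)$. Its hypotheses are $\operatorname{dist}(\hat{\mathbf F}_0,\mathbf F)\le\tau$ with $\epsilon_1$ small, $d\gtrsim n^2l/(nl+\epsilon_2\delta(n-1))$ with $0<\epsilon_2<1$, and

$$\frac{1-1/\sqrt2}{2\sigma_{\min}^2}<\eta<\max\Big\{\frac1{2\min_k\|\mathbf G_{(k)}\|^2},\ \frac1{1+\gamma^2(1+\tau)^{10}}\Big\}.\tag{4}$$

**Normalized factors.** We call $\hat{\mathbf F}_0$ *normalized* if its factor matrices satisfy $\|\hat{\mathbf X}_k^\top\hat{\mathbf X}_k-\mathbf I\|_F\le3\tau$ for $k=1,2$. When $\operatorname{dist}(\hat{\mathbf F}_0,\mathbf F)\le\tau<1$, the aligned factors used in the proofs of [1] are normalized. Two QR factorizations also achieve this, without changing $\hat{\mathcal H}_0$ or the distance.

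### B. Main result

**Theorem 1.** *Let $\operatorname{dist}(\hat{\mathbf F}_0,\mathbf F)\le\tau$. The following hold for every set of sampled slices.*

*(i) Let $\eta$ and $e$ be arbitrary, and take any $\rho\in(0,1)$ with $(1-\rho)\sigma_{\min}^2\le1$. Then (3) holds with $C=4$ at every $t$ for which $\operatorname{dist}(\hat{\mathbf F}_t,\mathbf F)\le\tau$ or $f(\hat{\mathbf F}_t)\le f(\hat{\mathbf F}_0)$.*

*(ii) Let $\eta>0$ satisfy $\theta\doteq\eta\max\{1,4\gamma^2/\omega\}<1$, and put $\rho=1-\eta(1-\theta)\mu^2/4$. There is $c=c(\gamma,\sigma_{\min},\eta)>0$ with the following property. If $\hat{\mathbf F}_0$ is normalized and $\tau+e\le c$, then for all $t\ge0$, (3) holds with $C=4$, and moreover*

$$\|\hat{\mathcal H}_t-\mathcal H\|_F\le\frac43\,\rho^{t/2}\,\|\hat{\mathcal H}_0-\mathcal H\|_F+\frac83\,e.\tag{5}$$

### C. Discussion

**Relation to the original statement.** Lemma 1 of [1] assumes $\operatorname{dist}(\hat{\mathbf F}_t,\mathbf F)\le\tau$ for all $t\ge0$. Part (i) therefore gives the entire conclusion of [1] under the hypothesis on which its proof rests. That lemma also assumes $\gamma(1+\tau)\le1$, in which case every $\rho\in(0,1)$ is allowed. If one outputs the iterate with the smallest objective value so far, part (i) needs no hypothesis beyond the printed ones.

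**The error floor.** Part (i) is short because the term $\epsilon_1$ in (3) is already as large as the initial error. Hence (3) alone does not express convergence. Bound (5) has no such term and gives exact recovery at a linear rate when $e=0$.

**Step size and sampling.** For $\omega=2$, the condition $\theta<1$ reads $\eta<\min\{1,1/(2\gamma^2)\}$. It covers every step size that lies below both $1/(2\gamma^2)$, as Appendix C of [1] requires, and the second upper limit in (4). No lower limit is needed. The sampling affects (3) only through $e$, so no condition on $d$ is needed either.

## V. Proof and Key Lemmas for Main Result

We state three lemmas and then prove Theorem 1. The lemmas are proved in the Appendix. Part (i) uses only the first.

**Lemma 1.** *If $\operatorname{dist}(\hat{\mathbf F},\mathbf F)\le\tau$, then $\|\Phi(\hat{\mathbf F})-\mathcal H\|_F\le\sqrt6\,(1+\tau)^3\zeta\,\tau$.*

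**Remark.** This is the telescoping estimate behind Lemma 2 of [1], with its constant $4/3$ corrected to $\sqrt6$.

For part (ii), give the space of triples the Euclidean norm

$$|\hat{\mathbf F}|^2=\omega\|\hat{\mathbf X}_1\|_F^2+\|\hat{\mathbf X}_2\|_F^2+\|\hat{\mathcal G}\|_F^2,$$

and take adjoints with respect to it. Let $J(\hat{\mathbf F})$ be the derivative of $\Phi$. Let $L_1,L_2,L_3$ be its restrictions to the three blocks, in the order of (2). The $i$-th step of (2) then adds

$$\Delta=-2\eta\,L_i(\hat{\mathbf F})^*\big(\Phi(\hat{\mathbf F})-\mathcal W\big).\tag{6}$$

Let $P(\hat{\mathbf F})$ be the orthogonal projector onto the range of $J(\hat{\mathbf F})$. The *projected residual* is

$$\mathcal Z(\hat{\mathbf F})=P(\hat{\mathbf F})\big(\Phi(\hat{\mathbf F})-\mathcal W\big).$$

From here on, the constants in $O(\cdot)$ and the thresholds meant by "small" depend only on $\gamma,\sigma_{\min},\eta$. Multilinearity and (1) give two facts that we use freely. First, $J$ has norm and Lipschitz constant $O(1)$ on the ball $|\hat{\mathbf F}-\mathbf F|\le1$. Second, for small $b$,

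$$|\hat{\mathbf F}-\mathbf F|\le b,\quad\|\mathbf Q_k-\mathbf I\|_F\le b\ \ (k=1,2)\quad\Longrightarrow\quad|\hat{\mathbf F}\cdot\mathbf Q-\mathbf F|=O(b).\tag{7}$$

**Lemma 2.** *Every $\mathcal T$ in the range of $J(\mathbf F)$ satisfies $|J(\mathbf F)^*\mathcal T|\ge\mu\|\mathcal T\|_F$. On a small ball around $\mathbf F$, the map $P$ is $O(1)$-Lipschitz and*

$$\|\Phi(\hat{\mathbf F})-\mathcal H\|_F\le\tfrac43\,\big\|P(\hat{\mathbf F})\big(\Phi(\hat{\mathbf F})-\mathcal H\big)\big\|_F.\tag{8}$$

**Lemma 3.** *Let $\theta$ and $\rho$ be as in Theorem 1(ii), and let $b$ be small. If $|\hat{\mathbf F}_t-\mathbf F|\le b$ and $e\le b$, then*

$$\|\mathcal Z(\hat{\mathbf F}_{t+1})\|_F\le\sqrt\rho\,\|\mathcal Z(\hat{\mathbf F}_t)\|_F,\qquad|\hat{\mathbf F}_{t+1}-\hat{\mathbf F}_t|=O\big(\|\mathcal Z(\hat{\mathbf F}_t)\|_F\big).$$

**Remark.** This recursion has no additive error, even when $e>0$. The step lengths are therefore summable, which keeps the iterates in the ball.

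**Proof of Theorem 1.** In both parts $(1-\rho)\sigma_{\min}^2\le1$; in part (ii) this follows from $\eta\gamma^2<1$. Hence $\tau+e\le(\epsilon_1+e)/\sqrt{1-\rho}$, and (3) follows once we show

$$\|\hat{\mathcal H}_t-\mathcal H\|_F\le4(1+\tau)^3\zeta\,(\tau+e).\tag{9}$$

*Part (i).* If $\operatorname{dist}(\hat{\mathbf F}_t,\mathbf F)\le\tau$, Lemma 1 gives (9). If $f(\hat{\mathbf F}_t)\le f(\hat{\mathbf F}_0)$, then

$$\|\hat{\mathcal H}_t-\mathcal H\|_F\le\|\hat{\mathcal H}_0-\mathcal W\|_F+e\le\|\hat{\mathcal H}_0-\mathcal H\|_F+2e,$$

and Lemma 1 applied to $\hat{\mathbf F}_0$ gives (9).

*Part (ii).* We first rotate the initial factors. Choose $\mathbf Q$ with $|\hat{\mathbf F}_0\cdot\mathbf Q-\mathbf F|\le2\tau$. For small $\tau$, normalization gives $\|\mathbf Q_k\|\le2$, so

$$\mathbf Q_k^\top\mathbf Q_k-\mathbf I=\mathbf Q_k^\top(\mathbf I-\hat{\mathbf X}_k^\top\hat{\mathbf X}_k)\mathbf Q_k+\big[(\hat{\mathbf X}_k\mathbf Q_k)^\top\hat{\mathbf X}_k\mathbf Q_k-\mathbf I\big]$$

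has Frobenius norm $O(\tau)$. By (7), the orthogonal matrices $\mathbf U_k=\mathbf Q_k(\mathbf Q_k^\top\mathbf Q_k)^{-1/2}$ satisfy $|\hat{\mathbf F}_0\cdot\mathbf U-\mathbf F|=O(\tau)$. The action of $\mathbf U$ is a linear isometry on each block and preserves $\Phi$, so it commutes with (2). We may thus assume $|\hat{\mathbf F}_0-\mathbf F|=O(\tau)$.

Fix $b$ small enough for Lemmas 2 and 3, and put $z_t=\|\mathcal Z(\hat{\mathbf F}_t)\|_F$. Then $z_0\le\|\hat{\mathcal H}_0-\mathcal H\|_F+e=O(c)$. For small $c$, we have $e\le b$ and $|\hat{\mathbf F}_0-\mathbf F|\le b$. If $\hat{\mathbf F}_0,\dots,\hat{\mathbf F}_t$ lie within $b$ of $\mathbf F$, Lemma 3 gives

$$|\hat{\mathbf F}_{t+1}-\mathbf F|\le O(\tau)+O(z_0)\sum_{s\ge0}\rho^{s/2}=O(c),$$

which is at most $b$ for small $c$, independently of $t$. By induction all iterates lie in the ball, and $z_t\le\rho^{t/2}z_0$. Now (8) yields

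$$\|\hat{\mathcal H}_t-\mathcal H\|_F\le\tfrac43(z_t+e)\le\tfrac43\rho^{t/2}\|\hat{\mathcal H}_0-\mathcal H\|_F+\tfrac83e.$$

This is (5). Lemma 1 and $\frac43\sqrt6<4$ then give (9). ∎

## VI. Counterexamples

This section is not used in the proof of Theorem 1. Each example satisfies the printed hypotheses of [1] and violates exactly one of the three conditions in Theorem 1(ii). All of them work for both values of $\omega$.

**Setup.** Take $m=r_1=r_2=l=1$ and $\alpha=\beta=\frac12$. Let $\mathbf v=n^{-1/2}(1,\dots,1)^\top$, $\mathbf S=\mathbf v$ and $\mathbf F=(1,\mathbf v,\gamma)$. The interpolation keeps the sampled slices, so $d=n$ gives $e=0$. Write $\mathbf p=gx^2\mathbf y$ for the tensor represented by $(x,\mathbf y,g)$, and $\mathbf w$ for $\mathcal W$. The steps are

$$g\leftarrow g-\frac{2\eta\langle\mathbf p-\mathbf w,\mathbf p\rangle}{g},\qquad x\leftarrow x-\frac{4\eta\langle\mathbf p-\mathbf w,\mathbf p\rangle}{\omega x},\qquad\mathbf y\leftarrow\mathbf y-2\eta gx^2(\mathbf p-\mathbf w).$$

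The first two examples use $\gamma=\frac34$ and $\eta=\frac13$, which satisfy (4) and $\theta<1$. Suppose that at some point

$$|g|,\ |x|,\ \|\mathbf y\|\ge2\quad\text{and}\quad\|\mathbf p\|\ge2\|\mathbf w\|.\tag{10}$$

A block of size $z$ then moves by at least $\eta\|\mathbf p\|^2/z\ge64z/3$, so its size at least doubles. Hence (10) persists and $\|\mathbf p\|\to\infty$, which contradicts (3) for every $C$ and $\rho$.

**Factors that are not normalized.** Let $d=n$ and $\hat{\mathbf F}_0=(a,a\mathbf v,(\gamma+\tau)a^{-3})$. Then $\operatorname{dist}(\hat{\mathbf F}_0,\mathbf F)\le\tau$ for all $a>0$. The first step subtracts $\frac23\tau a^3$ from $g$, so (10) holds for large $a$. The printed theorem thus fails for every $\epsilon_1>0$, even with all slices observed.

**Large mismatch.** Let $\hat{\mathbf F}_0=\mathbf F$, let $n$ be large and even, and let $d=n-1$. Then $d\ge n^2/(n+\epsilon_2\delta(n-1))$. Place the trajectory coordinates $s_i$ in two clusters of $n/2$ points, at distance $1$ from each other and each of diameter $n^{-2}$. Use the weights $\exp(-|s_j-s_i|^2/2\sigma^2)$ of [1, Eq. (8)], where $\sigma\sim1/n$ is the average spacing.

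Whichever slice $j$ is missing, its weights sum to $n/2+O(1)$. Hence $\mathbf w=\gamma\mathbf v+\frac\gamma4\sqrt n\,\mathbf e_j+o(1)$, with $\mathbf e_j$ the $j$-th unit vector. As $n\to\infty$, the first iteration gives

$$g\to\tfrac78,\qquad x\to1+\tfrac7{96\omega},\qquad\mathbf p=\lambda\mathbf w+O(1),\qquad\lambda=\tfrac23g^2x^4\in(\tfrac12,\tfrac34).$$

Thus $\|\mathbf y\|=\Theta(\sqrt n)$ and $\langle\mathbf p-\mathbf w,\mathbf p\rangle=-\Theta(n)$. The next two steps give $g=\Theta(n)$ and $|x|=\Theta(n^3)$, so (10) holds.

This example uses the weights as printed. We do not decide whether rescaling them to sum to one would allow a weaker condition on $e$.

**Large step size.** Let $d=n$, $\gamma=\frac14$ and $\eta=6$, which satisfy (4). Start from $\hat{\mathbf F}_0=(1,\mathbf v,\gamma+\tau)$. The residual remains of the form $u_t\mathbf v$, with $u_0=\tau$. Within distance $b$ of $\mathbf F$, an iteration moves the factors by $O(|u_t|)$ and multiplies $u_t$ by

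$$(1-2\eta)(1-8\eta\gamma^2/\omega)(1-2\eta\gamma^2)+O(b)\ge\tfrac{11}8-O(b).$$

Fix $b$ so that this factor is at least $\frac54$, and let $\tau<b/2$. The iterates leave the ball at some first time $T$, and summing the steps gives $b\le\tau+O(|u_T|)$. So $|u_T|$ is bounded below independently of $\epsilon_1$. For fixed $C$ and $\rho$, however, the right side of (3) tends to zero with $\epsilon_1$.

## VII. Conclusions

The BMTA error bound is false under its printed hypotheses. Under the trajectory hypothesis used in its original proof, it follows from telescoping alone. With normalized initial factors, a stable step size and small mismatch, the projected residual contracts without an additive error. This removes the trajectory hypothesis and leaves a limiting error of at most $\frac83$ times the mismatch.

## Appendix A: Proof of Lemma 1

Take a triple equivalent to $\hat{\mathbf F}$, and let $(\Delta_1,\Delta_2,\Delta_{\mathcal G})$ be its difference from $\mathbf F$, of unweighted Euclidean norm $D$. Replace the four arguments of its Tucker product by the true ones, one at a time, starting with the core. By (1) and the Cauchy–Schwarz inequality,

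$$\|\Phi(\hat{\mathbf F})-\mathcal H\|_F\le(1+D)^3\|\Delta_{\mathcal G}\|_F+\gamma(1+D)^2\big(2\|\Delta_1\|_F+\|\Delta_2\|_F\big)\le\sqrt6\,(1+D)^3\zeta D.$$

Now take the infimum over equivalent triples. ∎

## Appendix B: Proof of Lemma 2

Let $V$ be the space of triples $\Delta=(\Delta_1,\Delta_2,\Delta_{\mathcal G})$ with $\mathbf X_k^\top\Delta_k=0$ for $k=1,2$. For $\Delta\in V$, the four terms of the product rule for $J(\mathbf F)\Delta$ are mutually orthogonal. Therefore

$$\|J(\mathbf F)\Delta\|_F^2=\|\Delta_{\mathcal G}\|_F^2+\|\Delta_1\mathbf G_{(1)}\|_F^2+\|\Delta_2\mathbf G_{(2)}\|_F^2+\|\Delta_1\mathbf G_{(3)}\|_F^2\ge\mu^2|\Delta|^2.\tag{11}$$

Let $|\hat{\mathbf F}-\mathbf F|\le b$ with $b$ small. Then the restriction $K$ of $J(\hat{\mathbf F})$ to $V$ satisfies $\|K\Delta\|_F\ge\mu|\Delta|/2$. Also, $\mathbf Q_k=(\mathbf X_k^\top\hat{\mathbf X}_k)^{-1}$ exists and $\|\mathbf Q_k-\mathbf I\|_F=O(b)$.

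Differentiating the invariance in Definition 1 shows that, for all square matrices $\mathbf A_k$, the kernel of $J(\hat{\mathbf F})$ contains a triple with matrix components $\hat{\mathbf X}_k\mathbf A_k$. Given any $\Delta$, subtracting this triple with $\mathbf A_k=\mathbf Q_k\mathbf X_k^\top\Delta_k$ moves $\Delta$ into $V$. Hence $J(\hat{\mathbf F})$ and $K$ have the same range, and

$$P(\hat{\mathbf F})=K(K^*K)^{-1}K^*.$$

This expression is $O(1)$-Lipschitz in $\hat{\mathbf F}$, since $\|(K^*K)^{-1}\|\le4/\mu^2$.

In particular, any $\mathcal T$ in the range of $J(\mathbf F)$ equals $J(\mathbf F)\Delta$ for some $\Delta\in V$. By (11),

$$\|\mathcal T\|_F^2=\langle J(\mathbf F)^*\mathcal T,\Delta\rangle\le|J(\mathbf F)^*\mathcal T|\,\|\mathcal T\|_F/\mu,$$

which is the first claim.

For (8), put $\Delta=\hat{\mathbf F}\cdot\mathbf Q-\mathbf F$. Then $\Delta\in V$ by the choice of $\mathbf Q$, and $|\Delta|=O(b)$ by (7). Since $J$ is Lipschitz,

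$$\Phi(\hat{\mathbf F})-\mathcal H=\Phi(\mathbf F+\Delta)-\Phi(\mathbf F)=K\Delta+O(b|\Delta|).$$

The term $K\Delta$ lies in the range of $P(\hat{\mathbf F})$ and has norm at least $\mu|\Delta|/2$. For small $b$, the component of $\Phi(\hat{\mathbf F})-\mathcal H$ orthogonal to that range therefore has norm at most $\frac14\|\Phi(\hat{\mathbf F})-\mathcal H\|_F$. The triangle inequality gives (8). ∎

## Appendix C: Proof of Lemma 3

**One step.** Consider step (6) at a point within $O(b)$ of $\mathbf F$, with residual $\mathcal R=\Phi(\hat{\mathbf F})-\mathcal W=O(b)$. Primes denote values after the step. The range of $L_i$ lies in that of $P$, so $\Delta=-2\eta L_i^*\mathcal Z$ and $|\Delta|=O(\|\mathcal Z\|_F)=O(b)$. Since $PJ=J$, and $P$ and $J$ are Lipschitz,

$$\mathcal Z'-\mathcal Z=P(\mathcal R'-\mathcal R)+(P'-P)\mathcal R'=J\Delta+O(b|\Delta|)=-2\eta L_iL_i^*\mathcal Z+O(b\|\mathcal Z\|_F).$$

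Replacing $L_i$ by $L_i(\mathbf F)$ changes only the error term. From now on, $L_i$ means $L_i(\mathbf F)$.

Apply this to the three steps in turn, with $z=\|\mathcal Z(\hat{\mathbf F}_t)\|_F$. We obtain $|\hat{\mathbf F}_{t+1}-\hat{\mathbf F}_t|=O(z)$ and

$$\mathcal Z(\hat{\mathbf F}_{t+1})=\mathcal T_3+O(bz),\qquad\text{where}\quad\mathcal T_0=P(\mathbf F)\mathcal Z(\hat{\mathbf F}_t),\quad\mathcal T_i=(I-2\eta L_iL_i^*)\mathcal T_{i-1}.\tag{12}$$

Here we also used $\mathcal T_0=\mathcal Z(\hat{\mathbf F}_t)+O(bz)$, which holds because $P$ is Lipschitz.

**The linear recursion.** By (1), the norms of $L_1,L_2,L_3$ are at most $1$, $2\gamma/\sqrt\omega$ and $\gamma$. Thus $\eta\|L_i\|^2\le\theta<1$. With $g_i=L_i^*\mathcal T_{i-1}$, expanding the square gives

$$\|\mathcal T_i\|_F^2\le\|\mathcal T_{i-1}\|_F^2-4\eta(1-\theta)|g_i|^2.\tag{13}$$

Moreover, $L_i^*\mathcal T_0=g_i+2\eta\sum_{j<i}L_i^*L_jg_j$ has norm at most $|g_i|+2\sum_{j<i}|g_j|$. Lemma 2 and the Cauchy–Schwarz inequality yield

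$$\mu^2\|\mathcal T_0\|_F^2\le\sum_i|L_i^*\mathcal T_0|^2\le(1+5+9)\sum_i|g_i|^2.$$

Summing (13), we conclude that

$$\|\mathcal T_3\|_F^2\le\Big(1-\tfrac4{15}\,\eta(1-\theta)\mu^2\Big)z^2.$$

Since $\frac4{15}>\frac14$, this factor is strictly smaller than $\rho$. For small $b$, the gap absorbs the error term in (12). ∎
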